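\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tmix}{t_{\mathrm{mix}}}

\title{Curveball algorithms mix in time polylogarithmic in the number of columns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Curveball algorithm randomises a binary $m\times n$ matrix with fixed row and column sums by trades between pairs of rows. In its global version all rows trade at once. The best known general bound on the number of trades needed is $O(m^3n)$. We prove that, for all row and column sums and from every starting matrix, $O(m^4\log^6(mn))$ trades or $O(m^3\log^6(mn))$ global trades suffice. The dependence on $n$ thus drops from linear to polylogarithmic. A logarithmic dependence is necessary, and no switching model satisfies a bound of this kind.
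\end{abstract}

\section{Introduction}

Binary matrices with prescribed row and column sums, or equivalently bipartite graphs with a prescribed degree sequence, are a standard null model in ecology and network science. They are usually sampled by running a Markov chain from the observed matrix. A user needs to know that the chain has the right limit, and also when it may be stopped.

The classical chain is the \emph{switching model}, which changes one $2\times2$ submatrix at a time \cite{Ryser}. Kannan, Tetali and Vempala \cite{KTV} conjectured that it always mixes in polynomial time. For many years this was known only for restricted degree sequences, see \cite{AK,Erdos}.

The \emph{Curveball algorithm} \cite{Strona,Verhelst} instead picks two rows and redistributes all entries in which they differ. Carstens \cite{Carstens} proved that it converges to the uniform distribution. Carstens, Berger and Strona \cite{CBS} proved the same for several extensions, among them the \emph{Global Curveball algorithm}, which pairs up all rows in each step. Their theorems give no rate of convergence. They found in experiments that trades are far more efficient than switches (see also \cite{CHM}), and they posed the mixing time as an open problem.

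Carstens and Kleer \cite{CK} compared the spectral gaps of the Curveball algorithm and the switching model. The work closest to ours is that of Fu, Qin and Wang \cite{FQW}, who proved the conjecture of \cite{KTV} for binary matrices. The undirected case followed in \cite{OpenAI}. Fu, Qin and Wang show that on the set $\Omega$ of $m\times n$ matrices with any given margins, the Curveball algorithm has spectral gap at least $\binom m2^{-1}$. This bounds its mixing time by
\[
O\big(m^2(1+\log|\Omega|)\big)=O(m^3n).
\]
Their gap is optimal, so the factor $n$ cannot be removed by improving it. Yet a trade acts on all columns at once, which suggests that the number of columns should hardly matter.

Here we prove that this is so. For arbitrary margins, the Curveball algorithm mixes in $O(m^4\log^6(mn))$ steps and the Global Curveball algorithm in $O(m^3\log^6(mn))$ steps. The first bound improves on \cite{FQW} whenever $\log|\Omega|$ is large compared with $m^2\log^6(mn)$. For fixed $m$ it is an exponential improvement in $n$, and it is optimal up to the power of the logarithm. The user may transpose the matrix, so $m$ can be taken to be the smaller dimension.

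The main new step is an entropy inequality. It implies that a nonempty set of matrices has density at least $\exp(-O(m^2\log^6(mn)))$ in $\Omega$ if every trade, from every one of its members, stays in the set with probability at least $1/(mn)$. As in the maximum entropy method of Barvinok \cite{Barvinok}, we compare with a product distribution that is constant on $\Omega$. Ours has independent columns and one weight for each row. A trade suggests a ratio between the weights of its two rows, but far from equilibrium these ratios need not be consistent. We therefore read the weights from the current matrix along an adaptively chosen binary tree. The inequality brings the chain to small relative entropy, and the spectral gap of \cite{FQW} does the rest. Removing an additive error with a spectral gap is a familiar idea for logarithmic Sobolev inequalities \cite{Rothaus}.

Section \ref{sec:alg} describes the two algorithms. Section \ref{sec:ent} proves the entropy inequality, with one proof deferred to the Appendix. Section \ref{sec:mix} contains the main result, Theorem \ref{thm:main}, followed by lower bounds and open questions. Section \ref{sec:concl} concludes.

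\section{The Curveball algorithm and its global version}\label{sec:alg}

Let $m\ge2$. Let $\Omega\neq\emptyset$ be the set of binary $m\times n$ matrices with row sums $r_1\ge\dots\ge r_m$ and column sums $c_1,\dots,c_n$, and let $\mu$ be the uniform distribution on $\Omega$. The rows are sorted for the analysis only. We identify row $a$ of $X\in\Omega$ with its adjacency set $A_a\subseteq[n]$, and each column with a subset of $[m]$. Logarithms are natural unless a base is shown, all implied constants are absolute, and
\[
L=\log(2mn)>1 .
\]

\subsection{Trades}

For a pair of rows $\theta=\{a,b\}$, the \emph{$\theta$-class} of $X$ consists of the matrices in $\Omega$ that agree with $X$ outside these rows. A \emph{trade} on $\theta$ replaces $X$ by a uniform member of its $\theta$-class. We denote its transition matrix by $E_\theta$. One step of the \emph{Curveball algorithm} is a trade on a uniformly random pair.

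For $a<b$ define
\[
y_{ab}(X)=\log\frac{|A_a\setminus A_b|+1}{|A_b\setminus A_a|+1}.
\]
Since $r_a\ge r_b$, we have $0\le y_{ab}\le L$. The number $y_{ab}$ is determined by $|A_a\cap A_b|$, so it takes at most $n+1$ values. Both $y_{ab}$ and the symmetric difference $A_a\triangle A_b$ are constant on each $\{a,b\}$-class. Our first lemma compares a trade with independent coin tosses.

\begin{lemma}\label{lem:coins}
Let $a<b$ and let $F$ be an $\{a,b\}$-class. Define $p\ge1/2$ by $p/(1-p)=e^{y_{ab}}$. Let $\beta_F$ be the distribution that gives each column of $A_a\triangle A_b$ independently to row $a$ with probability $p$, and to row $b$ otherwise. Then $\beta_F(X)\ge e^{-L}/|F|$ for all $X\in F$.
\end{lemma}
\begin{proof}
Put $t=|A_a\triangle A_b|$ and $k=|A_a\setminus A_b|$, so that $p=(k+1)/(t+2)$. The class $F$ consists of the outcomes in which row $a$ receives $k$ columns, and these are equally likely. As $\lfloor(t+1)p\rfloor=k$, the number $k$ is a mode of the binomial distribution with parameters $t$ and $p$. Hence $\beta_F(F)\ge1/(t+1)\ge e^{-L}$.
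\end{proof}

\subsection{Global trades}

One step of the \emph{Global Curveball algorithm} \cite{CBS} chooses a set $M$ of $\lfloor m/2\rfloor$ disjoint pairs uniformly at random and trades independently on all of them. Trades on disjoint pairs commute. Thus $E_M=\prod_{\theta\in M}E_\theta$ averages over the parts of a partition of $\Omega$, and is an orthogonal projection on $L^2(\mu)$.

We treat both algorithms together, by letting $M$ consist of one random pair in the Curveball algorithm. The transition matrix is then $P=\E_M E_M$ in both cases. Let $q$ be the probability that a given pair belongs to $M$. For the Curveball algorithm $q=\binom m2^{-1}$. For the Global Curveball algorithm $q=1/(m-1)$ if $m$ is even, and $q=1/m$ if $m$ is odd.

\section{Distance to the uniform distribution}\label{sec:ent}

Write $D(\nu\|\eta)=\sum_X\nu(X)\log(\nu(X)/\eta(X))$ for relative entropy, and $D(\nu)=D(\nu\|\mu)$. For a distribution $\nu$ on $\Omega$ and $X$ in its support, put
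\[
\iota_\theta(X)=\log\frac{\nu(X)}{(\nu E_\theta)(X)},\qquad
\iota_*(X)=\max\Big\{0,\ \max_\theta\iota_\theta(X)\Big\}.
\]
The mean of $\iota_\theta$ under $\nu$ is $D(\nu\|\nu E_\theta)$, which measures how much a trade on $\theta$ changes $\nu$. In this section we bound $D(\nu)$ in terms of $\E_\nu\iota_*$.

\subsection{A tree of rows}

Given $X\in\Omega$, we construct a rooted tree on the rows, a \emph{height} $x_a$ for each row, and a partition of the rows into intervals called \emph{clusters}. Row $1$ has height $0$ and opens the first cluster. For $b=2,\dots,m$, let $v_1<\dots<v_s$ be the rows of the current cluster and carry out the following steps.
\begin{enumerate}
\item[(a)] Make $a=v_{\lfloor(s+1)/2\rfloor}$ the parent of $b$.
\item[(b)] Read $y_{ab}(X)$ and set $x_b=x_a-y_{ab}(X)$.
\item[(c)] If $x_b\ge x_{v_1}-1$, append $b$ to the current cluster. Otherwise open a new cluster with $b$ as its first row.
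\end{enumerate}
Let $Z(X)$ be the list of the $m-1$ numbers read in step (b). It determines the tree and the heights. A single trade may change most of the tree, but it can lead to only a few different trees.

\begin{lemma}\label{lem:tree}
The construction has the following properties.
\begin{enumerate}
\item[(i)] For every pair $\theta$, the list $Z$ takes at most $(n+1)^6$ values on each $\theta$-class.
\item[(ii)] When the heights are sorted, consecutive ones differ by at most $L$. Moreover, $x_a>x_b+1$ implies $a<b$.
\item[(iii)] If $x_a\ge x_b$, the tree path from $a$ to $b$ has at most $(x_a-x_b+3)\log_2(2m)$ edges. The increases of height along this path add up to at most $1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each row has at most one parent and two children. Hence at most six readings in any run involve a row of $\theta$. Within a $\theta$-class, each of these has at most $n+1$ possible results, and every other reading has only one. Which pair is read next depends only on the earlier results. This proves (i).

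Let $h_i$ be the height of the first row of cluster $i$. All heights in this cluster lie in $[h_i-1,h_i]$, and $h_{i+1}<h_i-1$. The tree is connected and the height changes by at most $L$ along an edge. These facts give (ii).

For (iii), let $a$ and $b$ lie in clusters $i$ and $j$. Then $0\le j-i\le x_a-x_b+1$. Each cluster is a subtree of depth at most $\log_2m$, and its first row is an ancestor of all later rows. So the path first moves towards the root inside cluster $i$, gaining height at most $1$. It then moves away from the root through the clusters $i,\dots,j$, and gains no further height. In total it has at most $(j-i+2)\log_2(2m)$ edges.
\end{proof}

\subsection{A single column}

Let $\sigma$ be a distribution on the $c$-element subsets of $[m]$. For distinct rows $a,b$ and a real number $y$, define
\begin{align*}
H^y_{ab}(\sigma)&=\sum_{S:\ a\notin S,\ b\in S}\Big(\sqrt{\sigma(S)}-e^{-y/2}\sqrt{\sigma(S-b+a)}\Big)^2,\\
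G^y_{ab}(\sigma)&=\sum_{S:\ a\notin S,\ b\in S}\Big(\sqrt{\sigma(S)}-e^{-y/2}\sqrt{\sigma(S-b+a)}\Big)_+^2,
\end{align*}
where $(w)_+=\max\{w,0\}$. Thus $H^y_{ab}$ vanishes when moving a one from row $b$ to row $a$ multiplies the probability by $e^y$. Similarly, $G^y_{ab}$ vanishes when it multiplies the probability by at least $e^y$. Directly from the definitions,
\begin{equation}\label{eq:basic}
G^y_{ab}\le H^y_{ab}=e^{-y}H^{-y}_{ba},\qquad\text{and}\qquad G^0_{ab}\le G^y_{ab}\ \text{ for }y\ge0 .
\end{equation}
Both quantities are convex in $\sigma$. Indeed, each summand has the form $t\,g(s/t)$, extended continuously to $t=0$, where $g(w)$ is one of the convex functions $(\sqrt w-e^{-y/2})^2$ and $(\sqrt w-e^{-y/2})_+^2$.

The next lemma is a weighted form of the usual path argument for exclusion processes \cite{DSC93}.

\begin{lemma}\label{lem:path}
Let $a=v_0,v_1,\dots,v_\ell=b$ be distinct rows. Let $y_1,\dots,y_\ell$ be real numbers with sum $y$ and with $\sum_i(-y_i)_+\le1$. Then
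\[
H^y_{ab}\le6\ell\sum_{i=1}^\ell H^{y_i}_{v_{i-1}v_i}
\qquad\text{and}\qquad
G^y_{ab}\le6\ell\sum_{i=1}^\ell G^{y_i}_{v_{i-1}v_i}.
\]
\end{lemma}
\begin{proof}
Let $\tau_i$ exchange the entries in rows $v_{i-1}$ and $v_i$. Take $S$ with $a\notin S$ and $b\in S$, and apply in turn
\[
\tau_\ell,\ \tau_{\ell-1},\ \dots,\ \tau_1,\ \tau_2,\ \dots,\ \tau_\ell .
\]
The first $\ell$ exchanges carry a one from $v_\ell$ to $v_0$. The others carry a zero from $v_1$ to $v_\ell$, and the result is $S-b+a$. Every application of $\tau_i$ either does nothing or moves a one from $v_i$ to $v_{i-1}$. The number of ones in $\{v_0,\dots,v_{i-1}\}$ grows by one overall, so each $\tau_i$ has an effect exactly once.

Let $S=S_0,\dots,S_\ell$ be the successive distinct sets, and let $\tau_{i(j)}$ take $S_{j-1}$ to $S_j$. By telescoping,
\[
\sqrt{\sigma(S_0)}-e^{-y/2}\sqrt{\sigma(S_\ell)}=\sum_{j=1}^\ell w_j\delta_j,
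\]
where $\delta_j=\sqrt{\sigma(S_{j-1})}-e^{-y_{i(j)}/2}\sqrt{\sigma(S_j)}$ and $w_j=\exp(-\frac12\sum_{k<j}y_{i(k)})$. We have $0<w_j\le e^{1/2}$. So the square of the left side is at most $3\ell\sum_j\delta_j^2$, and the square of its positive part is at most $3\ell\sum_j(\delta_j)_+^2$.

Now sum over $S$. At a given position in the sequence of exchanges, the current set is the image of $S$ under a fixed permutation of the rows. Different sets $S$ therefore contribute different terms at that position. Each $\tau_i$ occupies at most two positions, and the lemma follows.
\end{proof}

Given heights $x$, let $\pi_c$ be the distribution on the $c$-element subsets of $[m]$ with $\pi_c(S)$ proportional to $\exp(\sum_{a\in S}x_a)$. Call an ordered pair $(a,b)$ of distinct rows \emph{near} if $0\le x_a-x_b\le7L$, and \emph{far} if $x_a-x_b>3L$. A pair may be both. Write $I_{ab}(\sigma)=\sigma(a\notin S,\ b\in S)$.

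\begin{lemma}\label{lem:column}
Suppose that consecutive sorted heights differ by at most $L$. Then every distribution $\sigma$ on the $c$-element subsets of $[m]$ satisfies
\[
D(\sigma\|\pi_c)\le8L\sum_{(a,b)\ \mathrm{near}}H^{x_a-x_b}_{ab}(\sigma)+16L\sum_{(a,b)\ \mathrm{far}}I_{ab}(\sigma)+\frac1n .
\]
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

\subsection{From columns to matrices}

Let $X$ have distribution $\nu$, and let $\sigma_u$ be the conditional distribution of column $u$ given columns $1,\dots,u-1$. For a function $\Phi$ of a column distribution, put
\[
\langle\Phi\rangle_\nu=\sum_{u=1}^n\E_\nu\,\Phi(\sigma_u).
\]
One trade controls all $n$ terms of such a sum together. This is the reason that no factor $n$ appears in our bounds.

\begin{lemma}\label{lem:trade}
Let $a<b$, $\theta=\{a,b\}$ and $\gamma\ge D(\nu\|\nu E_\theta)+L$. Then $\langle G^0_{ab}\rangle_\nu\le2\gamma$. If $y_{ab}$ takes a single value $y$ on the support of $\nu$, then also $\langle H^y_{ab}\rangle_\nu\le2\gamma$.
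\end{lemma}
\begin{proof}
Let $F$ be the $\theta$-class of $X$. Let $\tilde\sigma_u$ be the conditional distribution of column $u$ given $F$ and the earlier columns, and put $\alpha_u=\tilde\sigma_u(a\in S)$. The quantity $D(\nu\|\nu E_\theta)$ is the mean relative entropy of $\nu(\cdot\mid F)$ with respect to the uniform distribution on $F$. Lemma \ref{lem:coins} and the chain rule therefore give
\[
\gamma\ge\E_\nu D\big(\nu(\cdot\mid F)\,\|\,\beta_F\big)=\E_\nu\sum_{u\in A_a\triangle A_b}d(\alpha_u\|p),
\]
where $d$ denotes the relative entropy of two Bernoulli distributions.

Put $B=\sqrt{\alpha p}+\sqrt{(1-\alpha)(1-p)}$. By Jensen's inequality,
\[
d(\alpha\|p)\ge-2\log B\ge1-B^2=p\Big(\sqrt{1-\alpha}-e^{-y_{ab}/2}\sqrt\alpha\Big)^2 .
\]
As $p\ge1/2$, we get $H^{y_{ab}}_{ab}(\tilde\sigma_u)\le2d(\alpha_u\|p)$ for $u\in A_a\triangle A_b$. For all other columns $H^{y_{ab}}_{ab}(\tilde\sigma_u)=0$. Together with \eqref{eq:basic} this yields
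\[
\sum_u\E_\nu G^0_{ab}(\tilde\sigma_u)\le\sum_u\E_\nu H^{y_{ab}}_{ab}(\tilde\sigma_u)\le2\gamma .
\]
Finally, $\sigma_u$ is the conditional expectation of $\tilde\sigma_u$ given the earlier columns. Both claims now follow from convexity.
\end{proof}

We can now prove the entropy inequality.

\begin{thm}\label{thm:entropy}
There is an absolute constant $C_0\ge1$ such that, for all margins and every distribution $\nu$ on $\Omega$,
\[
D(\nu)\le C_0\,m^2L^5\big(L+\E_\nu\iota_*\big).
\]
\end{thm}
\begin{proof}
\emph{Fixing the tree.} Let $\nu_z$ be $\nu$ conditioned on $Z=z$. For a matrix $X$ in the support of $\nu$ with $\theta$-class $F$, put
\[
\kappa_\theta(X)=-\log\nu\big(Z=Z(X)\mid F\big)\ge0,\qquad \kappa_*=\max_\theta\kappa_\theta .
\]
Lemma \ref{lem:tree}(i) gives $\E_\nu e^{\kappa_\theta}\le(n+1)^6$. By Jensen's inequality,
\[
\E_\nu\kappa_*\le\log\big(m^2(n+1)^6\big)\le6L .
\]
On the support of $\nu_z$ we have $\log(\nu_z/\nu_zE_\theta)=\iota_\theta+\kappa_\theta$, where $\iota_\theta$ still refers to $\nu$. So the numbers $\gamma_z=L+\E_{\nu_z}(\iota_*+\kappa_*)$ satisfy
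\[
\gamma_z\ge D(\nu_z\|\nu_zE_\theta)+L\ \text{ for all }\theta,\qquad \E_\nu\gamma_Z\le7L+\E_\nu\iota_* .
\]
By convexity $D(\nu)\le\E_\nu D(\nu_Z)$. It thus suffices to prove $D(\nu_z)=O(m^2L^5\gamma_z)$ for each $z$. Fix $z$, and with it the tree and the heights. Write $\gamma=\gamma_z$ and $\langle\cdot\rangle=\langle\cdot\rangle_{\nu_z}$.

\emph{Tree edges.} Let $v,w$ be adjacent in the tree with $x_v-x_w\ge-1$. Then
\begin{equation}\label{eq:edge}
\langle H^{x_v-x_w}_{vw}\rangle\le6\gamma .
\end{equation}
Indeed, if $v$ is the parent, then $y_{vw}=x_v-x_w$ on the support of $\nu_z$, and Lemma \ref{lem:trade} gives the bound $2\gamma$. If $w$ is the parent, we first reverse the edge using \eqref{eq:basic}, at the cost of a factor at most $e$.

\emph{Near pairs.} Put $\ell=15L^2$. By Lemma \ref{lem:tree}(iii), the tree path of a near pair $(a,b)$ has at most $(7L+3)\log_2(2m)\le\ell$ edges. Apply Lemma \ref{lem:path} to this path with $y_i=x_{v_{i-1}}-x_{v_i}$. By \eqref{eq:edge},
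\begin{equation}\label{eq:near}
\langle H^{x_a-x_b}_{ab}\rangle\le36\,\ell^2\gamma .
\end{equation}

\emph{Far pairs.} The tree path of a far pair $(a,b)$ may be long, so we use only its beginning. Follow it from $a$ to the first row $j$ with $x_j\le x_a-L$. Then $y:=x_a-x_j$ lies in $[L,2L]$. Hence $x_j-x_b>L>1$, and $j<b$ by Lemma \ref{lem:tree}(ii).

Append to the path from $a$ to $j$ one step from $j$ directly to $b$, with parameter $0$. The new path has at most $\ell$ edges. Its last step satisfies $\langle G^0_{jb}\rangle\le2\gamma$ by Lemma \ref{lem:trade}, and its other steps are covered by \eqref{eq:basic} and \eqref{eq:edge}. Lemma \ref{lem:path} therefore gives $\langle G^y_{ab}\rangle\le36\,\ell^2\gamma$. The inequality $s^2\le2(s-t)_+^2+2t^2$ for $s,t\ge0$ shows that $I_{ab}\le2G^y_{ab}+2e^{-y}$. Thus
\begin{equation}\label{eq:far}
\langle I_{ab}\rangle\le72\,\ell^2\gamma+2ne^{-L}\le72\,\ell^2\gamma+1 .
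\end{equation}

\emph{Summing over the columns.} Let $\pi$ be the distribution of a matrix whose columns are independent with distributions $\pi_{c_1},\dots,\pi_{c_n}$. The probability of such a matrix depends only on its row sums. So $\pi$ is constant on $\Omega$, and $\pi\le\mu$ there. By the chain rule,
\[
D(\nu_z)\le D(\nu_z\|\pi)=\sum_u\E_{\nu_z}D(\sigma_u\|\pi_{c_u}).
\]
Lemma \ref{lem:column} applies by Lemma \ref{lem:tree}(ii). With \eqref{eq:near} and \eqref{eq:far} it bounds the last sum by
\[
8Lm^2\cdot36\,\ell^2\gamma+16Lm^2(72\,\ell^2\gamma+1)+1=O(m^2L^5\gamma).\qedhere
\]
\end{proof}

\section{Mixing time}\label{sec:mix}

Let $\tmix(\varepsilon)$ be the least $t$ such that $P^t(X,\cdot)$ is within total variation distance $\varepsilon$ of $\mu$ for all $X\in\Omega$. We write $\tmix=\tmix(1/4)$.

\subsection{Upper bounds}

We will twice use the following fact. If $\nu,\eta$ are distributions and $w=\log(\nu/\eta)$, then
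\begin{equation}\label{eq:tail}
\E_\nu(w-1)_+\le\E_\nu(w-1+e^{-w})\le D(\nu\|\eta).
\end{equation}
We first show that a large value of $\E_\nu\iota_*$ forces the relative entropy to drop.

\begin{lemma}\label{lem:step}
For both algorithms and every $\nu$, we have $\E_\nu\iota_*\le5L+\big(D(\nu)-D(\nu P)\big)/q$.
\end{lemma}
\begin{proof}
Put $\iota_M=\log(\nu/\nu E_M)$. Since $E_M$ averages over the parts of a partition, $\E_\nu\iota_M=D(\nu)-D(\nu E_M)$. By \eqref{eq:tail} and the convexity of $D$,
\[
\E_M\E_\nu(\iota_M-1)_+\le D(\nu)-D(\nu P).
\]
For $\theta\in M$, the function $e^{\iota_\theta-\iota_M}=\nu E_M/\nu E_\theta$ depends only on the $\theta$-class. Its mean under $\nu$ therefore equals its mean under $\nu E_\theta$, which is at most $1$.

Now fix $X$. With probability at least $q$, the set $M$ contains a pair that maximises $\iota_\theta(X)$. Using $(s+t)_+\le(s)_++e^t$ we obtain, at $X$,
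\[
q\,(\iota_*-3L-1)_+\le\E_M\Big[(\iota_M-1)_++\sum_{\theta\in M}e^{\iota_\theta-\iota_M-3L}\Big].
\]
Take the mean under $\nu$. The last sum contributes at most $me^{-3L}\le q$, and $3L+2\le5L$.
\end{proof}

We take one result from Fu, Qin and Wang.

\begin{thm}[{\cite[Theorem 5.1]{FQW}}]\label{thm:FQW}
For three rows and arbitrary feasible margins, the Curveball algorithm has spectral gap at least $1/3$.
\end{thm}

For single trades the next lemma is \cite[Lemma 4.1]{FQW}, whose proof follows Caputo \cite{Caputo}. We repeat their argument because a short addition to it covers global trades.

\begin{lemma}\label{lem:gap}
For both algorithms, the eigenvalues of $P$ on functions of mean zero lie in $[0,1-q/4]$.
\end{lemma}
\begin{proof}
As an average of orthogonal projections, $P$ is positive semidefinite. Put $R_\theta=\mathrm{Id}-E_\theta$ and $Q=\sum_\theta R_\theta$. Then $Q^2=Q+Q_1+Q_0$, where $Q_i$ is the sum of $R_\theta R_{\theta'}$ over all ordered $(\theta,\theta')$ with $|\theta\cap\theta'|=i$. Projections of disjoint pairs commute, so $Q_0\succeq0$.

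For a triple $T$ of rows, Theorem \ref{thm:FQW} shows that $Q_T=\sum_{\theta\subset T}R_\theta$ has no eigenvalue in $(0,1)$. Hence $Q_1=\sum_T(Q_T^2-Q_T)\succeq0$. It follows that $Q\preceq Q^2$ and $Q_0\preceq Q^2$. Switches connect $\Omega$ \cite{Ryser}, so the kernel of $Q$ consists of the constants. Thus $Q\succeq\mathrm{Id}$ on functions of mean zero. This settles the Curveball algorithm, for which $P=\mathrm{Id}-qQ$.

For global trades put $Y_M=\sum_{\theta\in M}R_\theta$, so that $E_MY_M=0$ and $\E_MY_M=qQ$. Two given disjoint pairs both lie in $M$ with probability $q/(m-3)$ for even $m$, and $q/(m-2)$ for odd $m$. This is at most $3q^2$, so
\[
\E_MY_M^2\preceq qQ+3q^2Q_0\preceq(q+3q^2)Q^2\preceq4qQ^2 .
\]
Let $f$ have mean zero, and choose $g$ with $Qg=f$. By the Cauchy--Schwarz inequality,
\[
q\|f\|^2=\E_M\big\langle(\mathrm{Id}-E_M)f,\,Y_Mg\big\rangle\le\big\langle f,(\mathrm{Id}-P)f\big\rangle^{1/2}\,(4q)^{1/2}\|f\| .
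\]
Hence $\langle f,(\mathrm{Id}-P)f\rangle\ge q\|f\|^2/4$.
\end{proof}

\begin{thm}\label{thm:main}
There is an absolute constant $C$ such that for all $m\ge2$, all $n$, all feasible margins and all $0<\varepsilon\le1/4$,
\[
\tmix(\varepsilon)\le
\begin{cases}
C\,m^4\log^6(2mn)\,\log(1/\varepsilon)&\text{for the Curveball algorithm,}\\
C\,m^3\log^6(2mn)\,\log(1/\varepsilon)&\text{for the Global Curveball algorithm.}
\end{cases}
\]
\end{thm}
\begin{proof}
Put $K=C_0m^2L^5$. Theorem \ref{thm:entropy} and Lemma \ref{lem:step} give, for every $\nu$,
\[
D(\nu P)-6KL\le(1-q/K)\big(D(\nu)-6KL\big).
\]
Every starting distribution has $D\le\log|\Omega|\le mn\le e^L$. So after $t_1=\lceil KL/q\rceil$ steps, the distribution $\nu$ of the chain satisfies $D(\nu)\le\Delta:=6KL+1$.

By \eqref{eq:tail} and Markov's inequality, the event $\log(\nu/\mu)>8\Delta+1$ has probability at most $1/8$ under $\nu$. Let $\nu'$ be $\nu$ conditioned on its complement. Then $\|\nu-\nu'\|_{\mathrm{TV}}\le1/8$ and $\nu'/\mu\le e^{8\Delta+2}$. In particular $\|\nu'/\mu-1\|_{L^2(\mu)}\le e^{4\Delta+1}$. By Lemma \ref{lem:gap},
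\[
\|\nu'P^{t_2}-\mu\|_{\mathrm{TV}}\le\tfrac12e^{4\Delta+1-qt_2/4}\le\tfrac18
\qquad\text{for }t_2=\lceil4(4\Delta+3)/q\rceil .
\]
Therefore $\tmix\le t_1+t_2=O(m^2L^6/q)$. We finish by inserting the two values of $q$ and using $\tmix(\varepsilon)\le\lceil\log_2(1/\varepsilon)\rceil\,\tmix$, see \cite[Section 4.5]{LP}.
\end{proof}

\subsection{Lower bounds and the switching model}

The dependence on $n$ cannot be removed altogether.

\begin{thm}\label{thm:lower}
For all $m\ge3$ and all $n$ larger than an absolute constant, there are margins for which the Curveball algorithm has $\tmix\ge c\,m^2\log n$ and the Global Curveball algorithm has $\tmix\ge c\,m\log n$. Here $c>0$ is an absolute constant.
\end{thm}
\begin{proof}
Let $k=\lfloor n/3\rfloor$. Take three rows of sum $k$ and $3k$ columns of sum $1$, and let all other sums be zero. Only trades among the first three rows have any effect. Let $U$ be the initial set $A_1$, and put $N_a=|A_a\cap U|$ for $a=1,2,3$. A trade among these rows replaces two coordinates of $(N_1,N_2,N_3)$ by their average and adds a hypergeometric error. Given the past, this error has mean zero and expected squared length at most $k/2$.

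Run the chain for $t=\lfloor(\log_2k)/(24q)\rfloor$ steps. The number $s$ of trades among the first three rows has mean $3qt$. So $s\le\frac14\log_2k$ with probability at least $1/2$. Condition on any choice of pairs for which this holds. Then $\E N_1/k$ is a multiple of $2^{-s}$, whence $|\E N_1-k/3|\ge k^{3/4}/3$. Averaging does not increase length, so $\operatorname{Var}N_1\le sk/2$.

By Chebyshev's inequality, the event $|N_1-k/3|\ge k^{3/4}/6$ thus has probability at least $1/2-o(1)$ at time $t$. Under $\mu$ it has probability $o(1)$, since there $N_1$ has mean $k/3$ and variance at most $k/4$. Hence $\tmix>t$ for large $k$.
\end{proof}

No analogue of Theorem \ref{thm:main} holds for a chain that makes at most one switch per step, however the switch is chosen. In $t$ steps such a chain reaches at most $(mn)^{2t}$ matrices, so its mixing time is at least $\log(3|\Omega|/4)/(2L)$. For fixed $m$ and any margins with $\log|\Omega|$ of order $n$, every switching model therefore needs at least order $n/\log n$ steps, while both Curveball algorithms need $O(\log^6n)$. For wide matrices this proves the advantage in the number of steps that the experiments in \cite{Strona,CBS} suggest. Note that one trade may take order $n$ operations.

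\subsection{Remaining questions}

Theorems \ref{thm:main} and \ref{thm:lower} differ by a factor $m^2$, apart from logarithms. This factor comes from Theorem \ref{thm:entropy}, where we pay an additive error for every pair of rows. We do not know whether $O(m^2\log(mn))$ trades always suffice.

For square matrices the additive error exceeds $\log|\Omega|$, so the entropy inequality adds nothing to the spectral gap. For the same reason we make no claim about the Directed and Undirected Curveball algorithms of \cite{CBS}, whose matrices are always square.

\section{Conclusion}\label{sec:concl}

We gave a rate for the convergence of the Curveball and Global Curveball algorithms that holds for all margins and all starting matrices. The number of steps is polynomial in the number of rows and polylogarithmic in the number of columns. When one side of a bipartite network is much smaller than the other, the bound supports letting the smaller side trade. The exact dependence on the number of rows remains open.

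\section*{Appendix}

We first prove an inequality for a single column. The argument is the entropic independence method of Anari, Jain, Koehler, Pham and Vuong \cite{AJKPV}. Related inequalities for uniform weights are in \cite{BC}.

\begin{lemma}\label{lem:pairs}
Let $\pi$ be the distribution on the $c$-element subsets of a finite set $W$ with $\pi(S)$ proportional to $\exp(\sum_{a\in S}x_a)$. For another distribution $\sigma$ on these subsets, let $D_{ab}$ be the $\sigma$-mean of the relative entropy between the conditional distributions of $\sigma$ and $\pi$ given $S\setminus\{a,b\}$. Then
\[
D(\sigma\|\pi)\le\sum_{\{a,b\}\subseteq W}D_{ab}.
\]
\end{lemma}
\begin{proof}
We use induction on $w=|W|$. The cases $w\le2$ and $c\in\{0,w\}$ are trivial. Otherwise let $\sigma_a$ and $\pi_a$ be the probabilities that $a\in S$.

The $c$-th root of the $c$-th elementary symmetric polynomial is concave on the positive orthant \cite{ML}. So $g(z)=\E_\pi\prod_{a\in S}z_a$ is log-concave there, and its tangent at $(1,\dots,1)$ gives $\log g(z)\le\sum_a\pi_a(z_a-1)$. The variational formula for relative entropy gives $D(\sigma\|\pi)\ge\sum_a\sigma_a\log z_a-\log g(z)$. Letting $z_a\to\sigma_a/\pi_a$ and using $\sum_a\sigma_a=\sum_a\pi_a$, we find
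\[
D(\sigma\|\pi)\ge\sum_a\sigma_a\log(\sigma_a/\pi_a).
\]
The same argument applies to the complement of $S$, with heights $-x$. Adding the two inequalities gives $\sum_ad(\sigma_a\|\pi_a)\le2D(\sigma\|\pi)$.

Now condition on whether $a\in S$. The chain rule and the induction hypothesis give
\[
D(\sigma\|\pi)-d(\sigma_a\|\pi_a)\le\sum_{\{b,b'\}\not\ni a}D_{bb'} .
\]
Summing over $a$ and dividing by $w-2$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:column}]
We may assume $0<c<m$. Relabel the rows so that $x_1\ge\dots\ge x_m$, and write $\pi=\pi_c$. Put $\overline x=x_c+3L$ and $\underline x=x_{c+1}-3L$, so that $\overline x-\underline x\le7L$. Split the rows into
\[
U=\{a:x_a>\overline x\},\qquad W=\{a:\underline x\le x_a\le\overline x\},\qquad V=\{a:x_a<\underline x\}.
\]
Let $\pi'$ be the distribution of $S\setminus W$ under $\pi$. Apply the chain rule, first to $S\setminus W$ and then to $S\cap W$. Shannon entropy is nonnegative, and Lemma \ref{lem:pairs} applies to the conditional distributions on $W$. Hence
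\begin{equation}\label{eq:split}
D(\sigma\|\pi)\le\E_\sigma\big[-\log\pi'(S\setminus W)\big]+\sum_{\{a,b\}\subseteq W}D_{ab}.
\end{equation}

\emph{Rows in $W$.} We use the logarithmic Sobolev inequality on two points \cite[Theorem A.2]{DSC96}. For $p/(1-p)=e^y$ with $y\ge0$, it states that
\[
d(\alpha\|p)\le\frac{y}{1-e^{-y}}\Big(\sqrt{1-\alpha}-e^{-y/2}\sqrt\alpha\Big)^2,
\]
where the fraction is read as $1$ if $y=0$. The fraction is at most $1+y$. If $a<b$ both lie in $W$, then $(a,b)$ is near, and so
\[
D_{ab}\le(1+7L)\,H^{x_a-x_b}_{ab}(\sigma)\le8L\,H^{x_a-x_b}_{ab}(\sigma).
\]

\emph{Rows outside $W$.} Let $s_i$ be the $i$-th elementary symmetric polynomial in the numbers $e^{x_a}$, $a\in W$. For $0\le i<|W|$ we have
\[
(i+1)s_{i+1}=\sum_{T\subseteq W,\ |T|=i}\ \prod_{a\in T}e^{x_a}\sum_{b\in W\setminus T}e^{x_b},
\]
and therefore $e^{\underline x-L}\le s_{i+1}/s_i\le e^{\overline x+L}$. The probability $\pi'(S\setminus W)$ is proportional to $s_{|S\cap W|}\exp(\sum_{a\in S\setminus W}x_a)$. The set $S=[c]$ has $S\setminus W=U$, and in general $|S\cap W|=c-|U|+|U\setminus S|-|V\cap S|$. It follows that
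\begin{equation}\label{eq:cost}
\log\frac{\pi'(U)}{\pi'(S\setminus W)}\le\sum_{a\in U\setminus S}(x_a-\underline x+L)+\sum_{b\in V\cap S}(\overline x-x_b+L).
\end{equation}

Call a far pair $(a,b)$ \emph{inverted} if $a\notin S$ and $b\in S$, and let $J(S)$ be the number of inverted pairs. Take $a\in U\setminus S$, and let $j$ be the last index with $x_j\ge x_a-3L$. Then $a\le j<c$. At most $j-1$ elements of $S$ lie in $[j]$, so $a$ is the first member of at least $c-j+1$ inverted pairs. On the other hand,
\[
x_a-\underline x+L=(x_a-x_j)+(x_j-x_{c+1})+4L\le7L+(c-j+1)L\le8L(c-j+1).
\]
So the term of $a$ in \eqref{eq:cost} is at most $8L$ times the number of inverted pairs that begin with $a$. Replacing $S$ by its complement and $x$ by $-x$ shows the same for each $b\in V\cap S$ and the inverted pairs that end with $b$. Thus the right side of \eqref{eq:cost} is at most $16L\,J(S)$.

This argument also shows that $J(S)\ge1$ whenever $S\setminus W\ne U$. Exchanging $a$ and $b$ shows that a far pair $(a,b)$ is inverted with probability at most $e^{-3L}$ under $\pi$. Hence $\pi'(U)\ge1-m^2e^{-3L}\ge1-1/(2n)$, and $-\log\pi'(U)\le1/n$. The first term of \eqref{eq:split} is therefore at most
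\[
16L\,\E_\sigma J+\frac1n=16L\sum_{(a,b)\ \mathrm{far}}I_{ab}(\sigma)+\frac1n .\qedhere
\]
\end{proof}

\end{document}
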